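# A one-inequality proof of goal reaching for a critic-gated agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent can be backed by a basis policy that is known to reach a goal. Osinenko et al. (2024) designed such an agent, in which the learned actor takes control only after a critic improvement or an increasingly rare random relaxation. Their main theorem says that the agent inherits the goal reaching probability of the basis policy. The simplest complete proof we know shows that the actor eventually stops acting, and then couples the run to a family of basis policy trajectories. We give a proof that needs neither stage: it sums a single one-step inequality for a finite-horizon value function. No assumption is added. The same inequality also shows that the goal is reached with probability one.

## 1 Background and problem statement

The setting is a Markov decision process (MDP) $(\mathbb S,\mathbb A,p,r)$ with the following components:

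1. a *state space* $\mathbb S$, which is a finite-dimensional Banach space;
2. a compact *action space* $\mathbb A$;
3. a *transition law* $p(\mathrm ds'\mid s,a)$, which need not have a density;
4. a *reward* $r$, which guides learning but does not enter the analysis.

The goal $\mathbb G\subset\mathbb S$ is a compact neighborhood of the origin, and $d_{\mathbb G}(s):=\inf_{s'\in\mathbb G}\|s-s'\|$. A *basis policy* $\pi_0(\bullet\mid s)$ is given, and $S^{\pi_0}_t(s)$ denotes its trajectory from $s$. It is assumed that, for some $\eta\in[0,1)$,

$$
\forall s\in\mathbb S\qquad \mathbb P\Big[\liminf_{t\to\infty}d_{\mathbb G}\big(S^{\pi_0}_t(s)\big)=0\Big]\ge1-\eta. \tag{1}
$$

This is the goal reaching property of Osinenko et al. (2024). They write it with an arrow, which they define to mean that $0$ is a limit point of the distances. The problem is to show that (1) survives when $\pi_0$ is interleaved with an arbitrary actor as in Algorithm 1 below.

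As usual, all maps are measurable, decisions use only information already available, and every sample uses fresh randomness.

### 1.1 Contribution

We prove Theorem 1 of Osinenko et al. (2024), at full strength, by one telescoping sum. The proof uses a one-step conditional expectation and bounded convergence. It has no Borel–Cantelli argument, no last switching time and no coupling. In particular, it never establishes that $\pi_0$ eventually takes over, which is the central step of the earlier proofs.

A supplement, Theorem 2, treats ordinary limits as well as limit points and raises the guarantee from $1-\eta$ to $1$. The main proof does not depend on it.

## 2 Related work

Osinenko et al. (2024) show that the actor acts finitely often almost surely. They then condition on the last time it acts and apply (1). That time is not a stopping time, since its value reveals that the critic test fails at every later state. The conditioned trajectory therefore need not have the law to which (1) refers, and the step needs further justification. The analyses of Multi-CALF (Malaniya et al. 2025) and of the original policy wrapper (Bolychev et al. 2025) also pass through a last switching time.

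The revised version of the source paper (Malaniya et al. 2026, Section 3.4) avoids this step, as does the revised wrapper paper. For each deterministic $k$, it couples the run to a continuation under $\pi_0$ from time $k$. The two agree on the event that the actor never acts again, and the probability of that event tends to one. This is the closest earlier work and the simplest complete proof known to us. The two arguments compare as follows.

| Task | Malaniya et al. (2026) | This paper |
|---|---|---|
| Relaxed actions | Borel–Cantelli lemma | One term of (2) |
| Critic successes | Count along each sample path | One term of (2) |
| Eventual takeover by $\pi_0$ | Proved almost surely | Not needed |
| Comparison with $\pi_0$ | A coupled infinite trajectory for each $k$, and its Markov property | One step of a Bellman recursion |
| Conclusion | A monotone limit | A sum and two monotone limits |

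We keep two ideas from these papers. One is that the bounded critic record and the summable relaxation probabilities limit the actor's influence. The other is to start the comparison at a deterministic time that tends to infinity.

Telescoping one policy's value function along another policy's trajectory is also a known device. It underlies the performance difference lemma (Kakade and Langford 2002), error bounds in imitation learning (Ross et al. 2011) and perturbation bounds for Markov chains (e.g., Rudolf and Schweizer 2018). Wagener et al. (2021) similarly bound a difference of failure probabilities by the probability of an intervention. Our observation is that the value function and the critic record can be telescoped in the same sum, and that this proves the whole theorem.

## 3 Suggested approach

Let $X_t\in[0,1]$ be the probability of staying away from the goal throughout a fixed time window, computed at time $t$ as though $\pi_0$ were to make all remaining decisions. A step taken by $\pi_0$ leaves this number unchanged on average. A step taken by the actor raises it by at most one, and requires either a relaxation or a rise of the critic record. In the notation of the listing below, with $\mathcal F_t$ denoting the history,

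$$
\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+\mathbf 1\{q_t<\lambda^t\}+\frac{V^\dagger_t-V^\dagger_{t-1}}{\bar\nu}. \tag{2}
$$

The last two terms have summable expectations, so they contribute almost nothing to a window that starts late.

In the listing, $V^\dagger_t$ is the stored value $\hat V^{w^\dagger}(s^\dagger)$ of the source paper after step $t$, and $\lambda$ is its relaxation factor.

> **Algorithm 1** (the agent of Osinenko et al. 2024).
>
> **Setup:** $\bar\nu>0$, $\lambda\in[0,1)$, functions $\hat\kappa_{\rm low},\hat\kappa_{\rm up}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, a critic $\hat V^w$, an actor, and $\pi_0$.
>
> **Initialize:** $S_0:=s_0$ and $V_0^\dagger:=\hat V^{w_0}(s_0)$, where $w_0$ satisfies
> $$-\hat\kappa_{\rm up}(\|s_0\|)\le\hat V^{w_0}(s_0)\le-\hat\kappa_{\rm low}(\|s_0\|).$$
>
> **For** $t=1,2,\dots$
>
> 1. Apply an action drawn from $\pi_{t-1}(\bullet\mid S_{t-1})$ and observe $S_t$.
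> 2. Attempt to minimize the critic loss subject to
> $$\hat V^w(S_t)\ge V^\dagger_{t-1}+\bar\nu,\qquad -\hat\kappa_{\rm up}(\|S_t\|)\le\hat V^w(S_t)\le-\hat\kappa_{\rm low}(\|S_t\|).$$
> 3. If a solution $w^*$ is found, set $V^\dagger_t:=\hat V^{w^*}(S_t)$. Otherwise set $V^\dagger_t:=V^\dagger_{t-1}$.
> 4. Draw $q_t$ uniformly from $[0,1]$.
> 5. If a solution was found or $q_t<\lambda^t$, let the actor supply $\pi_t$, with any exploration. Otherwise set $\pi_t:=\pi_0$.

**Theorem 1** (Osinenko et al. 2024). *Suppose that $\pi_0$ satisfies (1). Then, for every $s_0\in\mathbb S$, the trajectory of Algorithm 1 satisfies*

$$
\mathbb P\Big[\liminf_{t\to\infty}d_{\mathbb G}(S_t)=0\Big]\ge1-\eta.
$$

The proof is in Appendix A.2.

**Remark 1.** The proof does not depend on how the actor and critic are trained. The constraints in step 2 may be imposed or merely checked, and updates may be skipped. The sequence $\lambda^t$ may be replaced by any summable sequence of probabilities.

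**Remark 2.** The proof applies unchanged to the agent of Malaniya et al. (2026), which has a state-action critic and a region where $\pi_0$ is compulsory. One includes the candidate action in $\mathcal F_t$ and takes their critic record as $V^\dagger_t$.

### 3.1 Limitations

The proof of Malaniya et al. (2026) is already short, so the saving lies mainly in the steps and constructions that a reader must check. Like the original theorem, the result is asymptotic and gives no reaching time. We do not address the additional theorems of the source paper on overshoot and reaching times.

## 4 Conclusion

Goal reaching for Algorithm 1 follows from summing (2). A step of the basis policy preserves the expected risk of missing the goal, and the total expected risk added by the actor after time $n$ tends to zero. No analysis of the switching pattern is required.

# Technical appendix

## A Formal analysis of the approach

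### A.1 Recalls and definitions

Fix $s_0$. Let $\mathcal F_t$ be the $\sigma$-algebra of everything generated up to the choice of $\pi_t$, before an action is drawn from it. On the event that step 5 falls back to $\pi_0$, the law of $S_{t+1}$ given $\mathcal F_t$ is $p_0(\bullet\mid S_t)$, where

$$
p_0(\mathrm ds'\mid s):=\int_{\mathbb A}p(\mathrm ds'\mid s,a)\,\pi_0(\mathrm da\mid s).
$$

The listing gives $-\hat\kappa_{\rm up}(\|s_0\|)\le V^\dagger_0\le V^\dagger_1\le\dots\le0$. Hence the means $v_t:=\mathbb E[V_t^\dagger]$ increase to a finite limit $v_\infty$.

### A.2 Proof of main theorem

Fix integers $T>n\ge1$ and put $\mathbb B:=\{s:d_{\mathbb G}(s)\ge1/n\}$. Let $u_k(s)$ be the probability that the first $k$ steps of $\pi_0$ from $s$ all land in $\mathbb B$, that is,

$$
u_0=1,\qquad u_{k+1}(s)=\int_{\mathbb B}u_k(s')\,p_0(\mathrm ds'\mid s). \tag{A.1}
$$

A trajectory that stays in $\mathbb B$ forever misses the goal. So, by (1), $u_k(s)$ decreases to a limit of at most $\eta$ for every $s$. Define

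$$
X_t:=\mathbf 1\{S_j\in\mathbb B\text{ for all }n<j\le t\}\;u_{T-t}(S_t)\in[0,1],\qquad n\le t\le T.
$$

Then (2) holds for $n\le t<T$. Indeed, its last two terms are nonnegative. If step 5 falls back to $\pi_0$, then $\mathbb E[X_{t+1}\mid\mathcal F_t]=X_t$ by (A.1). Otherwise one of those two terms is at least $1$, while $X_{t+1}\le1$.

Take expectations in (2) and sum over $n\le t<T$:

$$
\mathbb P[S_{n+1},\dots,S_T\in\mathbb B]\le\mathbb E[u_{T-n}(S_n)]+\frac{\lambda^n}{1-\lambda}+\frac{v_\infty-v_{n-1}}{\bar\nu}.
$$

Let $T\to\infty$. By bounded convergence,

$$
\mathbb P\big[d_{\mathbb G}(S_t)\ge1/n\text{ for all }t>n\big]\le\eta+\frac{\lambda^n}{1-\lambda}+\frac{v_\infty-v_{n-1}}{\bar\nu}.
$$

As $n\to\infty$, the events on the left increase to $\{\liminf_t d_{\mathbb G}(S_t)>0\}$, and the right side tends to $\eta$. $\blacksquare$

### A.3 On ordinary limits and probability one

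Call a measurable set of state sequences *shift-invariant* if deleting the first state of a sequence does not affect membership. Call it a *cylinder* if membership depends on finitely many coordinates. The cylinders form an algebra that generates the product $\sigma$-algebra.

This supplement uses the monotone class theorem (Billingsley 1995, Theorem 3.4): a family of sets that contains an algebra, and is closed under increasing countable unions and decreasing countable intersections, contains the $\sigma$-algebra generated by that algebra. It has the following consequence.

> (M) Let $\mu,\mu'$ be finite measures on state sequences and let $c\ge0$. If $\mu(C)\le\mu'(C)+c$ for all cylinders $C$, then the same holds for all measurable $C$.

**Theorem 2.** *Let $F$ be shift-invariant. Suppose that, from every state, the trajectory of $\pi_0$ lies in $F$ with probability at most $\eta<1$. Then, from every $s_0$, the trajectory $S=(S_0,S_1,\dots)$ of Algorithm 1 satisfies $\mathbb P[S\in F]=0$.*

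**Proof.** For a measurable set $C$ of sequences, put

$$
g_t(x_0,\dots,x_t;C):=\mathbb P\big[\big(x_0,\dots,x_t,S^{\pi_0}_1(x_t),S^{\pi_0}_2(x_t),\dots\big)\in C\big]
$$

and $X_t(C):=g_t(S_0,\dots,S_t;C)$. Conditioning on the first step of $\pi_0$ gives

$$
g_t(x_0,\dots,x_t;C)=\int g_{t+1}(x_0,\dots,x_t,x';C)\,p_0(\mathrm dx'\mid x_t).
$$

So $X_t(C)$ satisfies (2) for $t\ge1$, by the same two cases as before. If $C$ is a cylinder, then $X_T(C)=\mathbf 1\{S\in C\}$ for all large $T$. Taking expectations and summing from $n\ge1$ yields

$$
\mathbb P[S\in C]\le\mathbb E[X_n(C)]+\frac{\lambda^n}{1-\lambda}+\frac{v_\infty-v_{n-1}}{\bar\nu}. \tag{A.2}
$$

Since $C\mapsto\mathbb E[X_n(C)]$ is a probability measure, (M) extends (A.2) to every measurable $C$.

Take $C=F\cap H$, where $H$ is a cylinder. For all large $n$, membership in $H$ is determined by $S_0,\dots,S_n$, and shift invariance gives $X_n(F\cap H)\le\eta\,\mathbf 1\{S\in H\}$. Letting $n\to\infty$ in (A.2) gives

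$$
\mathbb P[S\in F\cap H]\le\eta\,\mathbb P[S\in H].
$$

By (M), this holds for every measurable $H$. With $H=F$ it reads $\mathbb P[S\in F]\le\eta\,\mathbb P[S\in F]$, so $\mathbb P[S\in F]=0$. $\blacksquare$

**Corollary 1.** *Under (1), Algorithm 1 satisfies $\liminf_t d_{\mathbb G}(S_t)=0$ almost surely. If (1) holds with $\lim$ in place of $\liminf$, then $\lim_t d_{\mathbb G}(S_t)=0$ almost surely.*

**Proof.** Apply Theorem 2 to the shift-invariant sets $\{\liminf_t d_{\mathbb G}(x_t)>0\}$ and $\{\limsup_t d_{\mathbb G}(x_t)>0\}$, respectively. $\blacksquare$

**Remark 3.** The corollary does not make the agent more reliable than $\pi_0$. The same proof, without the two error terms, shows that $\pi_0$ itself succeeds almost surely, because (1) is assumed at every state. For Markov chains this is a classical consequence of Lévy's zero–one law.
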